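# A Short Proof of a Corrected Oracle Theorem for Adaptive Elastic Net GMM

Claude

*Autonomous unpublished manuscript*

## Abstract

Caner and Zhang (2014) state that the adaptive elastic net GMM estimator has the oracle property when the numbers of parameters and moments diverge. We show that the statement is false under its printed assumptions, and we give a short proof of the same conclusions under repaired assumptions. The proof uses one inequality twice and then the first order condition. It needs no ridge estimator, no risk bound and no separate analysis of the oracle estimator.

We assume independent data, global identification, a convex parameter space with the true value in its interior, and bounded eigenvalues. Selection consistency then holds over the whole original range of tuning parameters if the number of moments is of the same order as the number of parameters. With more moments, we also require a convergence rate for the Jacobian and the weight matrix. For asymptotic normality we require a stronger rate, two conditions on the penalty bias, and a directional Lyapunov condition. Counterexamples show that identification and each of these five further conditions cannot be deleted.

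**Keywords:** Adaptive elastic net; GMM; Oracle property; Many moments

## 1 Introduction

The generalized method of moments (GMM) of Hansen (1982) is often applied to models with many parameters, some of which are zero. A penalized estimator has the oracle property if it finds these zeros and estimates the other parameters with the limit law that would apply if the zeros were known. Zou (2006) proved this property for the adaptive lasso. Zou and Zhang (2009) proved it for the least squares adaptive elastic net in growing dimension.

Caner and Zhang (2014), henceforth CZ, consider nonlinear GMM. Their main result consists of selection consistency (their Theorem 3) and asymptotic normality (their Theorem 4). They first prove consistency and then obtain mean squared error bounds by comparison with a ridge estimator. They use these bounds, with a truncation argument, to check the Kuhn–Tucker conditions at an oracle estimator. Finally they expand that estimator around a second ridge estimator.

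We work with the actual minimizer throughout. Theorem 1 bounds both its error and the gradient of the GMM criterion at that point, simultaneously for all penalty weights. Applied to the first stage, the bound shows that the adaptive weights are small on the true support and large off it. Applied to the second stage, it shows that the gradient is too small to offset a large weight, which gives selection. Linearizing the remaining first order conditions gives the limit law. The argument covers every global minimizer. This matters because a Kuhn–Tucker point of a nonconvex criterion need not be a minimizer.

**We do not prove the statement as printed, because it is false.** Its limit law already fails for the mean of a Gaussian vector, and its selection claim fails in a linear model with many moments. We keep the estimator, the studentized statistic and the conclusions of CZ, and we add Assumptions 6–8 below. Assumption 6(i) contains routine regularity conditions. For every other addition, Section 4 gives a counterexample to the theorem without it.

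The ingredients have earlier sources. Comparing the criterion at the estimate and at the truth is the device of Huang, Horowitz and Ma (2008), which CZ use for consistency. Excluding false positives through the first order condition at the estimate goes back to Fan and Li (2001) and Zou (2006). The closest work in method is Liao (2013) and Cheng and Liao (2015), who combine a rate bound with that condition to select moments in GMM. Related results are in Caner, Han and Lee (2018) for the adaptive elastic net with invalid moments, Fan and Liao (2014) for a different penalized GMM criterion, and Chang, Chen and Chen (2015) for generalized empirical likelihood. Our contribution is the reduction of the CZ argument to one uniform bound, together with the corrected hypotheses and the counterexamples.

Section 2 gives the model and assumptions, Section 3 the theorems, and Section 4 the counterexamples. Section 5 concludes. The theorems are proved in the Appendix.

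## 2 Model

The parameter $\beta$ lies in a compact set $B_p\subset\mathbb R^p$. The observations $X_1,\dots,X_n$ are independent. The functions $g_i(\beta)=g(X_i,\beta)\in\mathbb R^q$ are continuously differentiable, and $Eg_i(\beta_0)=0$. The whole model may change with $n$. Put
$$A=\{j:\beta_{0j}\ne0\},\qquad p_A=|A|,\qquad \eta=\min_{j\in A}|\beta_{0j}|,\qquad r=\sqrt{p/n},\qquad \rho=\sqrt{q/n}.$$
A subscript $A$ selects coordinates of a vector or columns of a matrix. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and "w.p.a.1" means with probability approaching one.

Write
$$\bar g(\beta)=\frac1n\sum_{i=1}^n g_i(\beta),\qquad \bar g_0=\bar g(\beta_0),\qquad D(\beta)=\frac{\partial\bar g(\beta)}{\partial\beta'},\qquad \Omega_n=\frac1n\sum_{i=1}^nEg_i(\beta_0)g_i(\beta_0)'.$$

### 2.1 The Estimators

Let $\lambda_1,\lambda_1^*,\lambda_2$ be positive tuning parameters that diverge, as in CZ. Set $\mu=\lambda_2/n^2$ and $\kappa=1+\lambda_2/n$. For weights $t\in[0,\infty]^p$, with $\infty\cdot0=0$, define
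$$L(\beta)=\bar g(\beta)'W_n\bar g(\beta),\qquad Q_t(\beta)=L(\beta)+\mu\|\beta\|^2+\sum_{j=1}^pt_j|\beta_j|. \tag{1}$$
This is the CZ criterion divided by $n^2$.

The elastic net estimator is $\hat\beta_{enet}=\kappa\check\theta$, where $\check\theta$ minimizes $Q_t$ over $B_p$ with all $t_j=\lambda_1/n^2$. The adaptive elastic net estimator is
$$\hat\beta=\kappa\hat\theta,\qquad \hat\theta\in\arg\min_{B_p}Q_{\hat t},\qquad \hat t_j=\frac{\lambda_1^*}{n^2}\,|\hat\beta_{enet,j}|^{-\gamma}. \tag{2}$$

### 2.2 Assumptions

The first five assumptions are those of CZ.

1. $\sup_{B_p}\|D(\beta)-G(\beta)\|\to_p0$, where $G$ is nonrandom, continuous and of full column rank. Also $\max_j|\beta_{0j}|\le a$ for a constant $a$.
2. $W_n$ is symmetric positive definite, and $\|W_n-W\|\to_p0$ for a nonrandom symmetric positive definite $W$.
3. (i) $\|\Omega_n^{-1}-\Omega^{-1}\|\to0$. (ii) $p\le q$, $p\asymp n^\alpha$ and $q\asymp n^\nu$, with $0<\alpha\le\nu<1$. (iii) $\gamma>(2+\alpha)/(1-\alpha)$.
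4. $p_A\to\infty$, and $\max_iE\sum_{k=1}^q|g_{ik}(\beta_0)|^{2+l}=o(n^{l/2})$ for some $l>0$.
5. (i) $\lambda_1,\lambda_1^*,\lambda_2$ are $o(n)$. (ii) $\lambda_1^*n^{\gamma(1-\alpha)-3-\alpha}\to\infty$. (iii) $n^{1-\nu}\eta^2\to\infty$. (iv) $n^{1-\alpha}\eta^\gamma\to\infty$. (v) $\eta\asymp n^{-m}$ with $0<m<\alpha/2$.

CZ state Assumptions 1–3 in the Frobenius norm. Our proofs need only the weaker operator norm versions, and our counterexamples satisfy both. In 5(v) they write $O(n^{-m})$, but both their discussion and their proof treat it as the exact order.

To state the additions, let $G_0=G(\beta_0)$ and
$$\bar G(\beta)=\int_0^1G(\beta_0+s(\beta-\beta_0))\,ds,\qquad \tau=\frac{\lambda_1^*}{n^2}\Big(\sum_{j\in A}|\beta_{0j}|^{-2\gamma}\Big)^{1/2},$$
$$\Delta_n(M)=\|W_n-W\|+\sup\{\|D(\beta)-G_0\|:\beta\in B_p,\ \|\beta-\beta_0\|\le M\rho\}.$$

6. There is a constant $c>0$ such that:
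   - (i) $B_p$ is convex and contains the ball of radius $c\eta$ about $\beta_0$, the eigenvalues of $W$ and $\Omega$ lie in $[c,1/c]$, and $\sup_{B_p}\|G(\beta)\|\le1/c$.
   - (ii) $\|\bar G(\beta)(\beta-\beta_0)\|\ge c\|\beta-\beta_0\|$ for all $\beta\in B_p$.
7. $\Delta_n(M)=O_p(\sqrt{p/q})$ for each fixed $M$.
8. The following are used only for the limit law:
   - (i) $\Delta_n(M)=o_p(q^{-1/2})$ for each fixed $M$.
   - (ii) $\lambda_2\|\beta_0\|=o(\sqrt n)$.
   - (iii) $\tau=o(n^{-1/2})$.
   - (iv) $\sup_{\|v\|=1}\max_iE|v'g_i(\beta_0)|^{2+l}=o(n^{l/2})$ for some $l>0$.

Assumption 6 makes explicit what the CZ proof relies on. Part (ii) is global identification. It corresponds to their eigenvalue bound (6) applied to a mean value Jacobian, as in their (24). In a linear model it only says that the singular values of $G$ are bounded away from zero.

Assumption 7 is automatic when $q=O(p)$, since Assumptions 1, 2 and 6 give $\Delta_n(M)=O_p(1)$. It also follows from 8(i). For a sufficient condition, suppose that $\|D(\beta_0)-G_0\|$ and $\|W_n-W\|$ are $O_p(\rho)$, and that $D$ has Lipschitz constant $O_p(1)$. Then $\Delta_n(M)=O_p(\rho)$, so Assumption 7 holds if $q^2=O(np)$, and 8(i) holds if $q^2=o(n)$. In a linear model with nonrandom Jacobian and weight matrix we may take $\Delta_n=0$, and neither condition restricts $\alpha$ or $\nu$.

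Assumptions 8(ii) and 8(iii) restrict the tuning parameters and have counterparts in Zou and Zhang (2009). The first holds if $\lambda_2=o(\sqrt{n/p})$. By 5(iv), the second holds if $\lambda_1^*=O(\sqrt{np})$. Assumption 8(iv) replaces Assumption 4, which we never use. It would follow from Assumption 4 if that were stated with the Euclidean norm.

## 3 Asymptotics

The first theorem replaces the consistency theorem and the risk bounds of CZ.

**Theorem 1.** *Let Assumptions 1–3, 5(i), 6 and 7 hold. For each $\varepsilon>0$ there is a constant $C$ such that, for all large $n$, the following holds with probability at least $1-\varepsilon$. For every $t\in[0,\infty]^p$ with $\|t_A\|<\infty$ and every $\theta\in B_p$ with $Q_t(\theta)\le Q_t(\beta_0)$,*
$$\|\theta-\beta_0\|+\|\nabla L(\theta)\|\le C\,(r+\|t_A\|). \tag{3}$$

**Remark.** The event does not depend on $t$, so random weights need no separate treatment. The weights outside $A$ do not enter the bound, however large they are.

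The next theorem gives the conclusions of CZ's Theorem 3.

**Theorem 2.** *Under Assumptions 1–3 and 5–7, the following hold w.p.a.1.*

*(i) The minimizers of $Q_{\hat t}$ over $B_p$ are exactly its minimizers over $\{\beta\in B_p:\beta_j=0\text{ for }j\notin A\}$.*

*(ii) Every minimizer has support $A$. In particular, $\{j:\hat\beta_j\ne0\}=A$.*

The last theorem gives the conclusion of CZ's Theorem 4. Let $G_A$ consist of the columns of $G_0$ indexed by $A$, and put
$$\Sigma=G_A'WG_A,\qquad \hat G=nD_A(\hat\beta),\qquad K_n=\frac{I+\lambda_2(\hat G'W_n\hat G)^{-1}}{\kappa}.$$

**Theorem 3.** *Let Assumptions 1–3, 5, 6 and 8 hold, with $W=\Omega^{-1}$. For every nonrandom sequence of unit vectors $\delta\in\mathbb R^{p_A}$,*
$$z_n=\delta'K_n(\hat G'W_n\hat G)^{1/2}n^{-1/2}(\hat\beta_A-\beta_{0A})\ \to_d\ N(0,1). \tag{4}$$

**Remarks.**

1. The first stage may use its own weight matrix, provided that it satisfies Assumptions 2, 6(i) and 7, because Theorem 1 is applied to each stage separately. Thus $W_n$ may be an inverse covariance estimate computed from $\hat\beta_{enet}$.
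2. The proof uses 8(ii) only through $\sqrt n(\kappa-1)\|\beta_0\|\to0$. This is automatic if $\kappa$ is replaced by $1$ or by $1+\lambda_2/n^2$. The latter matches the scale of the GMM criterion and is, to our recollection, the factor used by Caner, Han and Lee (2018).

## 4 Counterexamples

All the examples modify one design. Let $g_i(\beta)=X_i-\beta$ and $X_i=\beta_0+e_i$, with $e_i$ independent $N(0,I_p)$. Take
$$q=p=\lfloor n^{1/4}\rfloor,\qquad p_A=\lfloor p/2\rfloor,\qquad \beta_0=(n^{-1/10},1,\dots,1,0,\dots,0)',$$
$$B_p=[-2,2]^p,\qquad \gamma=7,\qquad \lambda_1=\lambda_1^*=\lambda_2=\log n,\qquad W_n=W=\Omega=I.$$
Assumption 3(iii) reads $7>3$. The sequences in 5(ii)–(iv) are $\lambda_1^*n^2$, $n^{4/5-\nu}$ and $n^{1/20}$, and 5(v) reads $1/10<1/8$. Also $\Delta_n=0$ and $\tau\sim\lambda_1^*n^{-13/10}$. Hence Assumptions 1–8 hold, with $l=2$.

Every example below retains Assumptions 1–5 and 6(i). Examples 1–4 and 6 violate only the condition named in their headings.

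In Examples 1–3, Theorem 2 applies. The first order condition gives $(1+\mu)\hat\theta_A=\bar X_A-\hat t_A/2$ w.p.a.1, and so
$$z_n=\sqrt n\,\delta'\big(\bar e_A-\tfrac12\hat t_A+c_n\beta_{0A}\big),\qquad c_n=1-\frac{1+\mu}{\kappa}\sim\frac{\lambda_2}{n}. \tag{5}$$
By (10) in the Appendix, $\|\hat t_A\|=O_p(\tau)$.

**Example 1: Assumption 8(ii).** Take $\lambda_2=\sqrt n/\|\beta_0\|\asymp n^{3/8}$ and $\delta=\beta_{0A}/\|\beta_0\|$. Then (5) gives $z_n\to_dN(1,1)$.

**Example 2: Assumption 8(iii).** Take $\lambda_1^*=n^{4/5}$, and let $\delta$ be the first coordinate vector. Theorem 1 gives $\hat\beta_{enet,1}/\eta\to_p1$, so $\sqrt n\,\hat t_1\to_p1$. Then (5) gives $z_n\to_dN(-1/2,1)$.

The CZ proof misses these two biases in its bounds on $T_1$ and $T_2$. There $\hat G'W_n\hat G$ is bounded by a multiple of $n$, although its order is $n^2$.

**Example 3: Assumption 8(iv).** Let $d\in\mathbb R^p$ equal $p_A^{-1/2}$ on $A$ and zero elsewhere, and take $\delta=d_A$. Let
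$$e_i=\xi_id+(I-dd')N_i,$$
where $N_i\sim N(0,I_p)$. The variable $\xi_i$ is independent of $N_i$, equals $\pm\sqrt n$ with probability $1/(2n)$ each, and is zero otherwise. Then $\Omega=I$ and
$$E\sum_ke_{ik}^4\le8(n/p_A+3p)=o(n),$$
so Assumption 4 holds. But (5) gives $z_n=n^{-1/2}\sum_i\xi_i+o_p(1)$. The leading term is an integer, so (4) fails.

For the next two examples, append $q-p$ moments $Y_i(1+\beta_{0k}-\beta_k)$, where $k$ is specified below and the $Y_i\sim N(0,I_{q-p})$ are independent of everything else. These moments act as irrelevant instruments, whose bias is familiar from Han and Phillips (2006) and Newey and Windmeijer (2009). We have $\Omega=I$, $G=(-I,0)'$ and
$$L(\beta)=\|\bar X-\beta\|^2+s_n(1+\beta_{0k}-\beta_k)^2,\qquad s_n=\|\bar Y\|^2=\frac qn(1+o_p(1)).$$
Both the Frobenius and the operator norm of $D-G$ equal $\sqrt{s_n}$. The criterion separates by coordinates. The $k$th coordinate of the minimizer of $Q_t$ is
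$$\frac{\bar X_k+s_n(1+\beta_{0k})-t_k/2}{1+s_n+\mu} \tag{6}$$
whenever this number lies in $(0,2)$.

**Example 4: Assumption 8(i).** Take $q=\lfloor\sqrt n\rfloor$ and $k=2$, and let $\delta$ be the second coordinate vector. Then $\Delta_n=O_p(q^{-1/2})$, so Assumption 7 holds. By (6),
$$\sqrt n(\hat\theta_2-1)=\sqrt n\,\bar e_2+\sqrt n\,s_n+o_p(1).$$
The matrix $\hat G'\hat G/n^2$ is diagonal with second entry $1+s_n$, and $\sqrt n\,s_n\to_p1$. Hence $z_n\to_dN(1,1)$.

Examples 1, 2 and 4 also show that $o$ cannot be weakened to $O$ in any of 8(i)–(iii).

**Example 5: Assumption 7.** Take $q=\lfloor n^{7/9}\rfloor$ and $k=p$, so that $\beta_{0k}=0$. Since $7/9<4/5$, Assumptions 1–6 hold. Now $s_n$ has order $n^{-2/9}$, while $\bar X_p=O_p(n^{-1/2})$. By (6), $\hat\beta_{enet,p}=s_n(1+o_p(1))$. Therefore
$$\hat t_p=O_p(n^{-4/9}\log n)=o_p(s_n).$$
A second use of (6) gives $\hat\beta_p>0$ w.p.a.1, so selection consistency fails. This example also refutes CZ's equation (55), which neglects the product of the Jacobian error and the sample moment.

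**Example 6: Assumption 6(ii).** In the base design, replace the second moment by the pair
$$Z_i-\frac1{2\pi}(\cos2\pi\beta_2-1,\ \sin2\pi\beta_2)',$$
where the $Z_i\sim N(0,I_2)$ are independent of everything else. Then $q=p+1$ and $D(\beta)'D(\beta)=I$ for every $\beta$, so CZ's pointwise eigenvalue bounds hold. Also $\Delta_n(M)\le2\pi M\rho=o(q^{-1/2})$.

However, $L$ has period one in $\beta_2$, while the penalty increases with $|\beta_2|$. At both stages every minimizer therefore has $|\beta_2|\le1/2$. On that part of $B_p$, the same data satisfy Assumptions 1–7 with $\beta_{02}$ replaced by zero. In particular, 6(ii) follows from $\sin(\pi x)\ge2x$ on $[0,1/2]$. Theorem 2 then gives $\hat\beta_2=0$ w.p.a.1, although $\beta_{02}=1$. Both selection consistency and (4) fail.

## 5 Conclusion

The oracle property of adaptive elastic net GMM follows from a bound that is uniform in the penalty weights and from the first order condition. Under Assumption 6, the selection theorem of CZ needs no other change when $q=O(p)$, and Assumption 7 covers larger $q$. The limit law holds under Assumption 8, no part of which can be deleted.

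## Appendix

Define $\bar D$ from $D$ as $\bar G$ was defined from $G$. With $u=\beta-\beta_0$, we then have exactly $\bar g(\beta)=\bar g_0+\bar D(\beta)u$. Assumption 1 gives $\sup_{B_p}\|\bar D-\bar G\|\to_p0$. By Assumptions 1, 2 and 6, there are constants $b,B>0$ such that w.p.a.1, for all $\beta\in B_p$,
$$\|W_n\|,\ \|G_0\|,\ \|D(\beta)\|\le B,\qquad u'\bar D(\beta)'W_n\bar D(\beta)u\ge b\|u\|^2. \tag{7}$$

Assumptions 3(i) and 6(i) give $\|\Omega_n-\Omega\|\to0$. By independence,
$$E\|\bar g_0\|^2=\frac{\operatorname{tr}\Omega_n}{n}=O(\rho^2),\qquad E\|G_0'W\bar g_0\|^2=\frac{\operatorname{tr}(G_0'W\Omega_nWG_0)}{n}=O(r^2).$$

### Proof of Theorem 1

Let $h(\beta)=D(\beta)'W_n\bar g_0$. We claim that, for some constant $C_1$ and all large $n$, with probability at least $1-\varepsilon$ we have (7) and
$$\|h(\beta)\|\le C_1r+\tfrac b4\|\beta-\beta_0\|\qquad\text{for all }\beta\in B_p. \tag{8}$$
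Choose $M$ so that $B^2\|\bar g_0\|\le bM\rho/4$ with probability at least $1-\varepsilon/2$. This gives (8) where $\|\beta-\beta_0\|>M\rho$. For the remaining $\beta$, Assumption 7 gives
$$\|h(\beta)\|\le\|G_0'W\bar g_0\|+B\Delta_n(M)\|\bar g_0\|=O_p(r),$$
which proves the claim.

The rest is deterministic. Put $u=\theta-\beta_0$. By (7) and (8),
$$L(\theta)-L(\beta_0)=u'\bar D(\theta)'W_n\bar D(\theta)u+2\int_0^1u'h(\beta_0+su)\,ds\ \ge\ \tfrac b2\|u\|^2-2C_1r\|u\|.$$
Moving from $\beta_0$ to $\theta$ lowers the penalty by at most $(2\mu\|\beta_0\|+\|t_A\|)\|u\|$, since coordinates outside $A$ can only raise it. Thus $Q_t(\theta)\le Q_t(\beta_0)$ implies
$$\tfrac b2\|u\|\le2C_1r+2\mu\|\beta_0\|+\|t_A\|.$$
Here $\mu\|\beta_0\|\le a\sqrt p\,\lambda_2/n^2=o(r)$. Finally,
$$\tfrac12\nabla L(\theta)=h(\theta)+D(\theta)'W_n\bar D(\theta)u$$
has norm at most $C_1r+(b/4+B^3)\|u\|$. This proves (3). **Q.E.D.**

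### Proof of Theorem 2

Put $T=\lambda_1^*n^{-2}r^{-\gamma}$. The tuning assumptions imply
$$r+\tau=o(\eta)\qquad\text{and}\qquad r+\tau=o(T). \tag{9}$$
To see this, note that $\tau\le\lambda_1^*n^{-2}\sqrt p\,\eta^{-\gamma}=o(\lambda_1^*n^{-1-\alpha/2})$ by 5(iv). Then:

- $r=o(\eta)$ by 5(iii) and $p\le q$.
- $\tau=o(n^{-\alpha/2})=o(\eta)$ by 5(i) and 5(v).
- $(T/r)^2\asymp(\lambda_1^*)^2n^{\gamma(1-\alpha)-3-\alpha}\to\infty$ by 5(ii) and $\lambda_1^*\to\infty$.
- $(\tau/T)^2=o(n^{2-\alpha-\gamma(1-\alpha)})=o(1)$ by 3(iii).

At the first stage, $\|t_A\|\le\sqrt p\,\lambda_1/n^2=o(r)$. Theorem 1 gives $\|\check\theta-\beta_0\|=O_p(r)=o_p(\eta)$. Hence w.p.a.1 $|\hat\beta_{enet,j}|\ge|\beta_{0j}|/2$ for all $j\in A$, while $\max_{j\notin A}|\hat\beta_{enet,j}|=O_p(r)$. It follows that
$$\|\hat t_A\|\le2^\gamma\tau\ \text{ w.p.a.1},\qquad \max_{j\notin A}1/\hat t_j=O_p(1/T). \tag{10}$$

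Apply Theorem 1 again, now with $t=\hat t$. Uniformly over the minimizers $\theta$ of $Q_{\hat t}$,
$$\|\theta-\beta_0\|+\|\nabla L(\theta)\|=O_p(r+\tau). \tag{11}$$
By (9)–(11), w.p.a.1 every minimizer is interior to $B_p$, is nonzero in every coordinate of $A$, and satisfies $|\partial_jL(\theta)|<\hat t_j$ for all $j\notin A$.

At any coordinate with $\theta_j\ne0$, the weight $\hat t_j$ is finite and the first order condition reads
$$-\partial_jL(\theta)=(2\mu|\theta_j|+\hat t_j)\operatorname{sgn}\theta_j. \tag{12}$$
This forces $|\partial_jL(\theta)|\ge\hat t_j$, so $j\in A$. Part (ii) follows.

All global minimizers thus lie in the restricted set of part (i). The two minimum values are therefore equal, and the two sets of minimizers coincide. **Q.E.D.**

### Proof of Theorem 3

Assumption 8(i) implies Assumption 7, so the preceding proof applies. Put $u=\hat\theta-\beta_0$, which vanishes outside $A$ w.p.a.1. By (11) and 8(iii), $\|u\|=O_p(r)$. By 8(ii),
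$$\|\hat\beta-\beta_0\|\le\kappa\|u\|+(\kappa-1)\|\beta_0\|=O_p(r),$$
so $\hat\beta\in B_p$ w.p.a.1. Since $r\le\rho$, Assumption 8(i) gives
$$D(\hat\theta),\ \bar D(\hat\theta),\ D(\hat\beta)=G_0+o_p(q^{-1/2}),\qquad W_n=W+o_p(q^{-1/2}). \tag{13}$$
Letting $\beta\to\beta_0$ along rays in 6(ii) gives $\|G_0x\|\ge c\|x\|$ for all $x$. The eigenvalues of $\Sigma$ are therefore bounded away from zero and infinity.

*Linearization.* By (10), (12) and 8(iii),
$$\|\nabla_AL(\hat\theta)\|\le2\mu\|\hat\theta\|+\|\hat t_A\|=o_p(n^{-1/2}).$$
On the other hand, $\|\bar g_0\|+\|u\|=O_p(\sqrt{q/n})$, so (13) gives
$$\tfrac12\nabla_AL(\hat\theta)=D_A(\hat\theta)'W_n\{\bar g_0+\bar D_A(\hat\theta)u_A\}=G_A'W\bar g_0+\Sigma u_A+o_p(n^{-1/2}).$$
Consequently, with the remainder measured in Euclidean norm,
$$\sqrt n\,u_A=-\Sigma^{-1}G_A'W\sqrt n\,\bar g_0+o_p(1). \tag{14}$$

*Studentization.* Let $\hat\Sigma=\hat G'W_n\hat G/n^2$. The definition (4) becomes
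$$z_n=\delta'(I+\mu\hat\Sigma^{-1})\hat\Sigma^{1/2}\sqrt n\,\{u_A+(1-\kappa^{-1})\beta_{0A}\}.$$
By (13), $\|\hat\Sigma-\Sigma\|=o_p(q^{-1/2})$. A standard argument transfers this rate to the square roots. If $x$ is a unit eigenvector of $\hat\Sigma^{1/2}-\Sigma^{1/2}$ with eigenvalue $\omega$, then
$$x'(\hat\Sigma-\Sigma)x=\omega\,x'(\hat\Sigma^{1/2}+\Sigma^{1/2})x,$$
so $|\omega|\le\|\hat\Sigma-\Sigma\|\,\|\Sigma^{-1/2}\|$. Since $\mu=o(1/n)$, we obtain
$$(I+\mu\hat\Sigma^{-1})\hat\Sigma^{1/2}=\Sigma^{1/2}+o_p(q^{-1/2}).$$
Moreover $\sqrt n\|u_A\|=O_p(\sqrt p)$, and $\sqrt n(1-\kappa^{-1})\|\beta_0\|\to0$ by 8(ii). Together with (14), this yields
$$z_n=-\frac1{\sqrt n}\sum_{i=1}^nv'g_i(\beta_0)+o_p(1),\qquad v=WG_A\Sigma^{-1/2}\delta.$$

*Limit.* The vector $v$ is nonrandom and has bounded norm. Since $W=\Omega^{-1}$, we have $v'\Omega v=1$, so the variance $v'\Omega_nv$ of the leading term tends to one. Its summands are independent and centered, and 8(iv) gives
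$$n^{-1-l/2}\sum_{i=1}^nE|v'g_i(\beta_0)|^{2+l}\to0.$$
These are the hypotheses of Lyapunov's central limit theorem for triangular arrays. Hence $z_n\to_dN(0,1)$. **Q.E.D.**

## References

Caner M, Han X, Lee Y. Adaptive elastic net GMM estimation with many invalid moment conditions: simultaneous model and moment selection. *Journal of Business & Economic Statistics*. 2018; 36:24–46.

Caner M, Zhang HH. Adaptive elastic net for generalized methods of moments. *Journal of Business & Economic Statistics*. 2014; 32:30–47.

Chang J, Chen SX, Chen X. High dimensional generalized empirical likelihood for moment restrictions with dependent data. *Journal of Econometrics*. 2015; 185:283–304.

Cheng X, Liao Z. Select the valid and relevant moments: an information-based LASSO for GMM with many moments. *Journal of Econometrics*. 2015; 186:443–464.

Fan J, Li R. Variable selection via nonconcave penalized likelihood and its oracle properties. *Journal of the American Statistical Association*. 2001; 96:1348–1360.

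Fan J, Liao Y. Endogeneity in high dimensions. *Annals of Statistics*. 2014; 42:872–917.

Han C, Phillips PCB. GMM with many moment conditions. *Econometrica*. 2006; 74:147–192.

Hansen LP. Large sample properties of generalized method of moments estimators. *Econometrica*. 1982; 50:1029–1054.

Huang J, Horowitz J, Ma S. Asymptotic properties of bridge estimators in sparse high-dimensional regression models. *Annals of Statistics*. 2008; 36:587–613.

Liao Z. Adaptive GMM shrinkage estimation with consistent moment selection. *Econometric Theory*. 2013; 29:857–904.

Newey WK, Windmeijer F. Generalized method of moments with many weak moment conditions. *Econometrica*. 2009; 77:687–719.

Zou H. The adaptive lasso and its oracle properties. *Journal of the American Statistical Association*. 2006; 101:1418–1429.

Zou H, Zhang HH. On the adaptive elastic-net with a diverging number of parameters. *Annals of Statistics*. 2009; 37:1733–1751.
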